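# Instance-Optimal Optimisation with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several candidates are scored on the same test example, or simulated with the same random seed, their errors are correlated. Methods for finding the best candidate have long exploited this through paired comparisons. How many evaluations a given covariance actually requires has remained open. We answer this question for Gaussian noise. The answer is a quantity $H$, the smallest trace of an ellipsoid that contains the gap-normalised noise differences. With known covariance, the optimal cost at confidence $1-\delta$ is asymptotically between $2H\log(1/\delta)$ and $4H\log(1/\delta)$ on every instance, and both constants are sharp. The main step shows that a continuous mixture of determinantal point processes realises the optimal ellipsoid exactly. Our algorithm, DARS, also handles unknown covariance, at the price of an additive term which we prove necessary in the worst case. With $K$ candidates, $H$ never exceeds the complexity of paired comparisons and can be smaller by a factor of nearly $K$.

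## 1 Introduction

Model selection, policy search and simulation optimisation all ask for the best of $K$ candidates, each judged by its average performance on a random input. The input may be a test example, an initial state or the seed of a simulator. We call it the *seed*. Each evaluation of one candidate on one seed is expensive, so we wish to use few of them.

Bandit theory usually draws a fresh seed for every evaluation. In practice the user can keep a seed and evaluate other candidates on it, a device known as *common random numbers*. Similar candidates tend to succeed and fail on the same seeds, so their differences are less noisy than their scores.

Pairing is only one use of this dependence. Consider tuning a single parameter over a fine grid. On any one seed, the scores at a few grid points roughly predict all the others. We could therefore evaluate a coarse subset on many seeds, and correct its errors by evaluating finer subsets on fewer seeds. For a general covariance there is no grid to guide us. There are $2^K$ subsets, and we must decide how many seeds each should receive.

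Saad et al. (2023) gave algorithms which adapt to the variances of pairwise differences, together with lower bounds that use only part of the covariance. They left open a bound that accounts for an arbitrary covariance matrix. We settle this problem for Gaussian noise. Our **main contributions** are as follows.

1. A lower bound for every mean vector and covariance matrix. It is given by a quantity $H$, the value of a semidefinite program of polynomial size.
2. An explicit allocation of seeds to subsets, which leads to a matching upper bound. The match is within a factor of two as $\delta\to0$, and within logarithmic factors at every confidence level. For estimating the mean vector, the allocation has the exact optimal constant.
3. An algorithm for unknown covariance, and a lower bound on the cost of adaptation. Not knowing the covariance costs a factor of $\sqrt K$ in the worst case, up to logarithms. It costs only logarithms once $H\ge K^2$.

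### Related Work

Paired comparisons underlie racing (Moore & Lee, 1994) and sequential ranking and selection (Kim & Nelson, 2001). Fu et al. (2007) study budget allocation under correlated sampling. Pearce et al. (2022) choose seeds by a knowledge gradient rule. Eldowa et al. (2026) obtain regret bounds from several evaluations per round, under a known tree or Lipschitz structure.

The closest work is that of Saad et al. (2023). For Gaussian noise, their pairwise algorithm uses on the order of $(H_{\rm pair}+K)\log(1/\delta)$ evaluations, up to other logarithms, where

$$H_{\rm pair}=\sum_{x\ne\star}\ \min_{y:\,\mu_y>\mu_x}\frac{\operatorname{Var}\big(F(y,s)-F(x,s)\big)}{(\mu_y-\mu_x)^2}.$$

Here $F(x,s)$ is the score of candidate $x$ on seed $s$, $\mu_x$ is its mean, and $\star$ is the best candidate. Section 4 shows that $H\le H_{\rm pair}$ always, and that the ratio can be of order $K/\log^2K$.

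Combining coarse and fine evaluations is the idea of multilevel Monte Carlo (Heinrich, 1998; Giles, 2008). Schaden & Ullmann (2020) and Croci et al. (2023) optimise such estimators numerically, with one variable for each subset. The change of measure argument of Kaufmann et al. (2016) leads to a program of the same exponential size. Our contribution is to show that the subsets can be removed from this program at a loss of at most a factor of two.

We use several known tools. The formula for the expected projection of a determinantal process appears in Mutný et al. (2020) and Dereziński et al. (2020). Bounding the trace of the Fisher information is the method of Gill & Massar (2000) in quantum estimation. Minimum-trace ellipsoids and their duals occur in private mean estimation (Nikolov & Tang, 2024). Our outer loop is elimination with experimental design (Even-Dar et al., 2006; Fiez et al., 2019). To our knowledge, the square-root mixture of Section 3.1 is new.

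## 2 Preliminaries

### 2.1 Some Background Material

**Partial observations.** Let $u_1,\dots,u_m$ be a basis of a Euclidean space, let $U$ have these vectors as columns, and put $G=U^\top U$. Let $Y\sim\mathcal N(\theta,G)$. For $S\subseteq[m]$, write $\Pi_S$ for the orthogonal projection onto the span of $\{u_i:i\in S\}$.

A *design* is a list of sets $S_1,\dots,S_n$. It reads the entries $S_j$ of the $j$th independent copy of $Y$. Its *information matrix* is $M=\sum_j\Pi_{S_j}$. The number of entries it reads is exactly $\operatorname{tr}M$.

Write $\theta=U^\top z$. Then $U_SG_S^{-1}Y_S\sim\mathcal N(\Pi_Sz,\Pi_S)$, where $G_S$ is the principal submatrix. If $M\succ0$, the least squares estimate is therefore

$$\hat\theta_i=u_i^\top M^{-1}\sum_jU_{S_j}G_{S_j}^{-1}Y^{(j)}_{S_j}\ \sim\ \mathcal N\big(\theta_i,\ u_i^\top M^{-1}u_i\big).\tag{1}$$

Its variance is at most $1$ if and only if $u_iu_i^\top\preceq M$.

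**Determinantal point processes.** Given vectors $a_1,\dots,a_m$ and $\lambda>0$, let $p_\lambda$ be the distribution on subsets of $[m]$ with

$$p_\lambda(S)\ \propto\ \lambda^{-|S|}\det\big(\langle a_i,a_j\rangle\big)_{i,j\in S}.$$

With $C=\sum_ia_ia_i^\top$, it satisfies (Lemma 4)

$$\mathbb E_{S\sim p_\lambda}\Pi_S=C(C+\lambda I)^{-1}.\tag{2}$$

### 2.2 Problem Set Up

Let $\mathcal X$ be a set of $K\ge2$ candidates. For seeds $s=1,2,\dots$, the vectors $F(\cdot,s)\in\mathbb R^K$ are independent draws from $\mathcal N(\mu,\Sigma)$, with $\Sigma\succ0$. An *evaluation* reveals one number $F(x,s)$. An algorithm chooses pairs $(x,s)$ adaptively and may return to old seeds. After $N$ evaluations it stops and returns a candidate.

**Correctness.** Fix $\delta\in(0,1/10]$. An algorithm is *$\delta$-correct* if, for every $\mu\in\mathbb R^K$, it returns a non-maximiser with probability at most $\delta$, and it stops almost surely when the maximiser is unique. When $\Sigma$ is unknown, we require this for every $\Sigma$ as well.

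**Assumptions.** In bounds on $N$ we assume a unique maximiser $\star$ and write $\Delta_x=\mu_\star-\mu_x$. For the upper bounds we also take the usual normalisation $\Delta_x\le1$, and set $L=1+\lfloor\log_2(1/\min_{x\ne\star}\Delta_x)\rfloor$.

**Complexity measures.** Let $\phi_x$ be column $x$ of $\Sigma^{1/2}$. Define $v_x=(\phi_\star-\phi_x)/\Delta_x$ for $x\ne\star$, and $v_\star=0$. For a finite family $u=(u_i)$, let

$$h(u)=\min\{\operatorname{tr}M:\ M\succeq u_iu_i^\top\text{ for all }i\},$$

$$g(u)=\max_J\ \min_V\ \sum_{i\in J}\big(1+\dim V+\operatorname{dist}^2(u_i,V)\big).$$

Here $J$ ranges over sets of indices and $V$ over linear subspaces. Our two measures are

$$H=h(v),\qquad D=g(v).$$

By Lemma 9, $H$ can be written directly in terms of covariances:

$$H=\max_W\Big(\operatorname{tr}\big[(W^{1/2}\Gamma W^{1/2})^{1/2}\big]\Big)^2.\tag{3}$$

The maximum is over nonnegative diagonal matrices of trace one, and for $x,y\ne\star$,

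$$\Gamma_{xy}=\frac{\operatorname{Cov}\big(F(\star,s)-F(x,s),\,F(\star,s)-F(y,s)\big)}{\Delta_x\Delta_y}.$$

The quantity $D$ charges each candidate for the noise directions that are large compared with the gaps. It will measure the cost of learning the covariance. Appendix B.1 shows that

$$K\le D\le K\min\{K,\ 1+\sqrt H\}.\tag{4}$$

## 3 DARS: Determinantal Allocation of Random Seeds

DARS works in phases. Each phase estimates the differences between the surviving candidates and discards those that are clearly worse than the leader. The work is done by a routine $\mathrm{Estimate}(Y,\beta)$. It reads entries of independent copies of a Gaussian vector $Y\in\mathbb R^m$. With probability at least $1-\beta$, it returns every coordinate of the mean to within $1$.

> **Algorithm 1: one attempt of DARS**
>
> **Input:** confidence parameter $\delta'$. Set $A\leftarrow\mathcal X$.
>
> For $\ell=1,2,\dots$
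> 1. Set $\epsilon_\ell=2^{-\ell}$ and pick any $a\in A$.
> 2. Define $Y_x=4\big(F(x,s)-F(a,s)\big)/\epsilon_\ell$ for $x\in A\setminus\{a\}$. Each copy of $Y$ uses a fresh seed $s$.
> 3. Set $\hat\theta\leftarrow\mathrm{Estimate}\big(Y,\delta'/(2\ell^2)\big)$ and $\hat\theta_a\leftarrow0$.
> 4. Set $A\leftarrow\{x\in A:\hat\theta_x\ge\max_{y\in A}\hat\theta_y-2\}$. If $|A|=1$, return its element.

To control the expected cost, DARS makes attempts $i=1,2,\dots$ on fresh seeds. Attempt $i$ uses $\delta'=\delta/(2i^2)$ and is abandoned if it would exceed $2^i$ evaluations.

### 3.1 Seed Allocation Criterion

Suppose the covariance of $Y$ is known. By (1), we want a design whose information matrix dominates every $u_iu_i^\top$. Such a design reads at least $h(u)$ entries. At first sight this bound looks loose. It allows any matrix $M$, whereas a design can produce only sums of the particular projections $\Pi_S$.

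By duality, however, the optimal $M$ equals $C^{1/2}$, where $C=\sum_ia_ia_i^\top$ and each $a_i$ is a positive multiple of $u_i$. Now draw $S\sim p_\lambda$, and regard the entries in $S$ as an approximation to the whole vector. A large $\lambda$ gives a small set and a crude approximation. A small $\lambda$ gives a large set and an accurate one. We use all these accuracies at once, giving level $\lambda$ a number of seeds with density $\lambda^{-1/2}/\pi$. By (2), the total information is

$$\frac1\pi\int_0^\infty C(C+\lambda I)^{-1}\,\frac{d\lambda}{\sqrt\lambda}=C^{1/2}.\tag{5}$$

This is exactly the optimal matrix. Lemma 10 rounds the mixture to whole numbers of seeds.

When the covariance is unknown, learning it to a constant factor from complete vectors would cost order $m^2$ entries. Instead, we use a few complete vectors to learn sparse predictors at several accuracies. We combine these in a multilevel estimate and certify each coordinate by replication. Lemma 12 gives the details.

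### 3.2 Theoretical Results

We first state the results without logarithmic factors. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides a factor $L$ and powers of $\log(L(H+K))$. Theorems 6 and 7 in Appendix B are the precise versions.

**Theorem 1 (Informal).**

1. *If $\Sigma$ is known, every $\delta$-correct algorithm needs $\mathbb EN=\Omega(H\log(1/\delta)+K)$ on every instance. DARS achieves $\tilde O((H+K)\log(1/\delta))$. As $\delta\to0$, the optimal value of $\mathbb EN/\log(1/\delta)$ lies between $2H$ and $4H$.*
2. *If $\Sigma$ is unknown, DARS achieves $\tilde O((H+D)\log(1/\delta))$.*
3. *For every $r\le K$, any $\delta$-correct algorithm that does not know $\Sigma$ needs $\tilde\Omega(Kr)$ evaluations on some instance with $H=O(r^2)$ and $D=O(Kr)$.*

By (4), we have $H+D\le(1+\sqrt K)(H+K)$. Part 3 with $r\approx\sqrt K$ attains this ratio. Thus, at fixed confidence, the worst-case price of not knowing $\Sigma$ is $\tilde\Theta(\sqrt K)$. If $H\ge K^2$, then $D\le H$, and DARS is instance-optimal up to logarithms without knowing $\Sigma$.

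**Extensions.** The same allocation solves the problem of estimating $\mu$ in squared Euclidean loss from $B$ evaluations. Independent seeds with Neyman allocation give risk $(\sum_x\Sigma_{xx}^{1/2})^2/B$. Evaluating every candidate on every seed gives $K\operatorname{tr}\Sigma/B$. Theorem 8 shows that the minimax risk is

$$(1+o(1))\,\frac{(\operatorname{tr}\Sigma^{1/2})^2}{B}.$$

## 4 Examples

**Independent noise.** If $\Sigma=I$, then $\Gamma\succeq\operatorname{diag}(\Delta_x^{-2})$, so (3) gives $H\ge\sum_{x\ne\star}\Delta_x^{-2}$. The choice $M=\sum_xv_xv_x^\top$ gives $H\le2\sum_{x\ne\star}\Delta_x^{-2}$. This recovers the classical complexity.

**The constants 2 and 4.** For two independent candidates with variances $\sigma_1^2,\sigma_2^2$ and gap $\Delta$, the optimal limit of $\mathbb EN/\log(1/\delta)$ is $2(\sigma_1+\sigma_2)^2/\Delta^2$ (Kaufmann et al., 2016). Here $H=(\sigma_1^2+\sigma_2^2)/\Delta^2$. The limit equals $4H$ when $\sigma_1=\sigma_2$, and its ratio to $H$ tends to $2$ as $\sigma_1/\sigma_2\to0$. Neither constant can be improved.

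**Paired comparisons.** Let $y(x)$ attain the minimum in $H_{\rm pair}$, and put $b_x=(\phi_{y(x)}-\phi_x)/(\mu_{y(x)}-\mu_x)$. The chain $x,y(x),y(y(x)),\dots$ ends at $\star$, and telescoping along it writes $v_x$ as a convex combination of the vectors $b$. Hence $M=\sum_xb_xb_x^\top$ is feasible, and $H\le H_{\rm pair}$.

**A parameter on a grid.** Let $\mathcal X=\{0,\dots,n\}$ with $n=2^p$ and $\star=0$, and let all gaps equal $\Delta$. Suppose the noise in $F(x,s)-F(0,s)$ is a random walk in $x$ with step variance $1/n$. Then $H_{\rm pair}=K/(2\Delta^2)$.

Up to isometry, $v_x=\mathbf 1_{[1,x]}/(\Delta\sqrt n)$. Every prefix is a disjoint union of at most $p+1$ dyadic intervals $I$. So $M=(p+1)\sum_I\mathbf 1_I\mathbf 1_I^\top/(n\Delta^2)$ is feasible, and

$$H\le(1+\log_2K)^2/\Delta^2.$$

Even without knowing $\Sigma$, DARS uses $\tilde O(\Delta^{-2}+K\Delta^{-1})$ evaluations at fixed confidence. The pairwise bound is of order $K\Delta^{-2}$.

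## 5 Conclusion

We have characterised the cost of optimisation with common random numbers for every Gaussian instance. The cost is governed by the trace of an enclosing ellipsoid, which a continuum of determinantal approximations realises.

Some questions remain. Our bounds at finite $\delta$ contain logarithmic factors that we have not optimised. The term $D$ is shown to be necessary only in the worst case. Finally, for non-Gaussian noise, nonlinear dependence between candidates may allow savings that the covariance does not describe.

# Appendix

## A Some Ancillary Material

### A.1 Two Results on Random Matrices

**Lemma 2** (Tropp, 2012, Corollary 3.3, iterated). *For a fixed symmetric matrix $A$ and finitely many independent random symmetric matrices $X_k$,*

$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_kX_k\Big)\le\operatorname{tr}\exp\Big(A+\sum_k\log\mathbb Ee^{X_k}\Big).$$

**Lemma 3** (Davidson & Szarek, 2001, Theorem II.13). *Let an $n\times k$ matrix, with $n\ge k$, have independent standard normal entries. For $t>0$, each of the events $\sigma_{\min}<\sqrt n-\sqrt k-t$ and $\sigma_{\max}>\sqrt n+\sqrt k+t$ has probability at most $e^{-t^2/2}$.*

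### A.2 Some Technical Results

The next two lemmas are known. We include their short proofs.

**Lemma 4.** *Identity (2) holds.*

**Proof.** By scaling, take $\lambda=1$. Write $\operatorname{Gr}(S)$ for the Gram determinant of $(a_i)_{i\in S}$. Summing principal minors gives $\sum_S\operatorname{Gr}(S)=\det(I+C)$. Appending a vector $z$ to $S$ multiplies its Gram determinant by $z^\top(I-\Pi_S)z$. Apply the same summation to the family with $z$ appended, and subtract:

$$\sum_S\operatorname{Gr}(S)\,z^\top(I-\Pi_S)z=\det(I+C+zz^\top)-\det(I+C)=\det(I+C)\,z^\top(I+C)^{-1}z.$$

Hence $\mathbb E(I-\Pi_S)=(I+C)^{-1}$. ∎

**Lemma 5** (Change of measure). *Let a countable Gaussian family have the same covariance $\mathcal K$ under $\mathbb P$ and $\mathbb P'$, with positive definite finite principal submatrices. Let the two means differ by $d$. Suppose an algorithm reads entries adaptively and stops $\mathbb P$-almost surely, having read the set $S$. For any event $E$ determined by its completed run,*

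$$\operatorname{kl}\big(\mathbb P(E),\mathbb P'(E)\big)\le\tfrac12\,\mathbb E\big[d_S^\top\mathcal K_S^{-1}d_S\big],$$

*where $\operatorname{kl}$ is the binary relative entropy.*

**Proof.** Suppose the set $T$ has been read and the next index is $i\notin T$. Both conditional laws of the new entry are Gaussian with variance $\sigma^2=\mathcal K_{ii}-\mathcal K_{iT}\mathcal K_T^{-1}\mathcal K_{Ti}$. Their means differ by $e=d_i-\mathcal K_{iT}\mathcal K_T^{-1}d_T$. Their divergence is $e^2/(2\sigma^2)$, which by block inversion is the increase in $\frac12d_T^\top\mathcal K_T^{-1}d_T$ when $i$ is added.

The chain rule and data processing now give the claim for the event that $E$ occurs within $n$ steps. Let $n\to\infty$ and use the lower semicontinuity of $\operatorname{kl}$. ∎

## B Analysis

We begin with the formal statements. Constants hidden by $O$ and $\Omega$ are universal unless we say otherwise.

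**Theorem 6** (Lower bounds).

*(a) Every $\delta$-correct algorithm, even one that knows $\Sigma$, satisfies on every instance*

$$\mathbb EN\ge\max\Big\{2H\log\frac1{2.4\delta},\ (1-2\delta)K\Big\}.$$

*(b) Take any algorithm that is $\delta$-correct with $\Sigma$ unknown, and any integer $1\le r\le K$. There is an instance with all gaps equal to $1$, $H\le36r^2$ and $D\le3Kr$, on which $\mathbb EN=\Omega(Kr/\log K)$.*

**Theorem 7** (Upper bounds). *DARS is $\delta$-correct, and the following hold.*

*(a) If $\Sigma$ is known, then $\mathbb EN=O\big(LQ\log(LQ/\delta)\big)$ with $Q=H+K$.*

*(b) If $\Sigma$ is unknown, then $\mathbb EN=O\big(LQ\log^4(Q)\log(LQ/\delta)\big)$ with $Q=H+D$.*

*(c) For each $\gamma>0$, there is a family of $\delta$-correct algorithms for known $\Sigma$ such that, on every instance,*

$$\limsup_{\delta\to0}\frac{\mathbb EN}{\log(1/\delta)}\le(4+\gamma)H.$$

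*For unknown $\Sigma$, there is a family for which this limit is at most $17H+36K$.*

**Theorem 8** (Mean estimation). *Let $\Sigma$ be known. Let $\mathcal R_B$ be the infimum of $\sup_\mu\mathbb E\|\hat\mu-\mu\|^2$ over adaptive procedures with at most $B$ evaluations. Then $B\mathcal R_B\ge(\operatorname{tr}\Sigma^{1/2})^2$ for every $B\ge1$, with equality in the limit $B\to\infty$.*

Section B.1 collects properties of $h$ and $g$. Section B.2 constructs the two versions of Estimate. Sections B.3 to B.5 prove the theorems.

### B.1 Set Up & Notation

Compressing $M$ to the span of the $u_i$ preserves feasibility and does not increase the trace. We may therefore work in this span, and $h$ depends only on the Gram matrix. For fixed $M\succeq0$, the set

$$\{u:uu^\top\preceq M\}=\{u:\langle u,z\rangle^2\le z^\top Mz\text{ for all }z\}$$

is convex and symmetric. We also use the Cauchy–Schwarz inequality in the form

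$$(\operatorname{tr}C^{1/2})^2\le\operatorname{tr}(M)\operatorname{tr}(M^{-1}C),\qquad M\succ0,\ C\succeq0.\tag{6}$$

**Lemma 9.** *Let $u_1,\dots,u_m$ be a basis. For a probability vector $w$, let $C_w=\sum_iw_iu_iu_i^\top$. Then $h(u)=\max_w(\operatorname{tr}C_w^{1/2})^2$. Any maximiser $w$ has positive entries, and $M=(h(u)C_w)^{1/2}$ attains the minimum defining $h(u)$.*

**Proof.** A feasible $M$ is positive definite and satisfies $\operatorname{tr}(M^{-1}C_w)\le1$. By (6), $\operatorname{tr}M\ge(\operatorname{tr}C_w^{1/2})^2$ for every $w$.

Let $w$ be a maximiser and put $\tau=\operatorname{tr}C_w^{1/2}$. Suppose $C_w$ were singular. Mixing $w$ with a fraction $t$ of the uniform vector would give a value of at least $\sqrt{1-t}\,\tau+\sqrt{ct}$, for some $c>0$ independent of $t$. This exceeds $\tau$ for small $t$. So $C_w\succ0$, and every $w_i$ is positive.

The first-order conditions say that the numbers $u_i^\top C_w^{-1/2}u_i$ are all equal. Their $w$-average is $\tau$. Hence $M=\tau C_w^{1/2}$ is feasible, and its trace is $\tau^2$. ∎

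Formula (3) follows, since $C_w$ and $W^{1/2}\Gamma W^{1/2}$ have the same eigenvalues when $u=(v_x)_{x\ne\star}$.

For a nonempty index set $J$, let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $|J|^{-1}\sum_{i\in J}u_iu_i^\top$. Put $\tau_k=\sum_{j>k}\gamma_j$ and $d_J=\sum_j\min\{1,\gamma_j\}$. By the Eckart–Young theorem, the inner minimum in the definition of $g$ equals $|J|(1+d_J)$. By Lemma 9, $\sum_j\sqrt{\gamma_j}\le\sqrt{h(u)}$. Consequently,

$$|J|(1+d_J)\le g(u),\qquad d_J\le\sqrt{h(u)},\qquad\tau_k\le\sqrt{\gamma_{k+1}}\sum_j\sqrt{\gamma_j}\le\frac{h(u)}{k+1}.\tag{7}$$

These statements remain true if a zero vector is added to the family. Since the $v_x$ span $K-1$ dimensions, (4) follows.

### B.2 Some Technical Lemmas

The first lemma turns the mixture (5) into a design.

**Lemma 10** (Square-root design). *Let $a_1,\dots,a_m$ be a basis, $C=\sum_ia_ia_i^\top$ and $\eta\in(0,1]$. There is a design with information matrix at least $C^{1/2}$ that reads at most*

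$$(1+3\eta)\operatorname{tr}C^{1/2}+m\big\lceil\eta^{-1}\log(3m/\eta)\big\rceil$$

*entries.*

**Proof.** For nonempty $S$, define $\nu(S)=\pi^{-1}\int_0^\infty p_\lambda(S)\lambda^{-1/2}d\lambda$. For $c>0$ we have $\int_0^\infty c(c+\lambda)^{-1}\lambda^{-1/2}d\lambda=\pi\sqrt c$. Applying this to each eigenvalue of $C$ proves (5). By (2),

$$\sum_S\nu(S)\Pi_S=C^{1/2},\qquad\sum_S\nu(S)|S|=\operatorname{tr}C^{1/2}.$$

In particular, each $\nu(S)$ is finite.

Let $\alpha=\eta/(1-e^{-\eta})\le1+\eta$. Use the set $S$ exactly $n_S$ times, where the $n_S$ are independent Poisson variables with means $\alpha\nu(S)$. Put $M=\sum_Sn_S\Pi_S$. Since $\Pi_S$ is a projection,

$$\log\mathbb E\exp(-\eta n_S\Pi_S)=-\eta\,\nu(S)\Pi_S.$$

Lemma 2 gives $\mathbb E\operatorname{tr}\exp\big(\eta(C^{1/2}-M)\big)\le m$. By Markov's inequality, with probability at least $1-\eta/3$,

$$C^{1/2}\preceq M+\eta^{-1}\log(3m/\eta)\,I.$$

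Markov's inequality also gives $\operatorname{tr}M\le(1+\eta)^2\operatorname{tr}C^{1/2}\le(1+3\eta)\operatorname{tr}C^{1/2}$ with probability at least $\eta/(1+\eta)\ge\eta/2$. Some outcome therefore satisfies both bounds. To it, add $\lceil\eta^{-1}\log(3m/\eta)\rceil$ copies of the full set $[m]$, each of which contributes $I$. ∎

Both bounds can be checked before any evaluation is made, so the design can be found by resampling.

Take $a_i=\sqrt{h(u)w_i}\,u_i/\sigma^2$, with $w$ from Lemma 9. Then (1) estimates every $\theta_i$ with variance at most $\sigma^2$, from at most

$$(1+3\eta)\,h(u)/\sigma^2+m\big\lceil\eta^{-1}\log(3m/\eta)\big\rceil\tag{8}$$

entries. With $\eta=1$ and $\sigma^{-2}=2\log(2m/\beta)$, the Gaussian tail bound shows that this implements $\mathrm{Estimate}(Y,\beta)$ for known covariance.

We now turn to unknown covariance. The next lemma combines the range finder of Halko et al. (2011) with iterated sampled projections, as in Krieg (2019).

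**Lemma 11** (Sparse predictors). *Let $J\subseteq[m]$ be nonempty, let $Z\sim\mathcal N(0,G_J)$, and let $j,R\ge1$ be integers. From $2^j$ independent copies of $Z$, and without knowing $G$, we can build a random matrix $P$ that is independent of $Z$, has at most $2R\cdot2^j$ nonzero columns, and satisfies*

$$|J|^{-1}\,\mathbb E\|(I-P)Z\|^2\le4\tau_{2^{j-1}-1}+2^{-R}\tau_0.$$

**Proof.** Put $n=2^j$ and $k=n/2-1$. Let $V$ be the span of the $n$ copies. We first show that

$$\mathbb E\operatorname{dist}^2(Z,V)\le2|J|\tau_k.\tag{9}$$

This is immediate if $k=0$ or $k\ge|J|$. Otherwise, work in an eigenbasis of $G_J$, with the eigenvalues in decreasing order. Write $Z=G_J^{1/2}\omega$, and write the copies as the columns of $G_J^{1/2}\Omega$. Split $\omega$ and $\Omega$ into their first $k$ rows $\omega_1,\Omega_1$ and their remaining rows $\omega_2,\Omega_2$.

Let $c=\Omega_1^+\omega_1$. The vector $G_J^{1/2}\Omega c$ lies in $V$ and agrees with $Z$ in the first $k$ coordinates. Given $c$, each entry of $\omega_2-\Omega_2c$ is centred with variance $1+\|c\|^2$. The formula for the inverse Wishart mean gives $\mathbb E\|c\|^2=k/(n-k-1)\le1$. This proves (9).

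Return to the standard basis, and let $\Pi$ be the projection onto $V$. Draw $2n$ indices independently with probabilities $q_i=\Pi_{ii}/\operatorname{tr}\Pi$. Let $\hat\Pi$ be the average of $\Pi e_ie_i^\top/q_i$ over these indices. Given $V$, we have $\mathbb E\hat\Pi=\Pi$. For any fixed $y$,

$$\mathbb E\|(\hat\Pi-\Pi)y\|^2\le\frac1{2n}\sum_{i:\,q_i>0}\frac{\Pi_{ii}y_i^2}{q_i}\le\frac{\|y\|^2}2.$$

Hence $\mathbb E\|(I-\hat\Pi)y\|^2\le\operatorname{dist}^2(y,V)+\|y\|^2/2$. Moreover, $(I-\hat\Pi)y$ has the same distance to $V$ as $y$.

Define $I-P$ to be the product of $R$ copies of $I-\hat\Pi$, drawn independently given $V$. By induction,

$$\mathbb E\|(I-P)y\|^2\le2\operatorname{dist}^2(y,V)+2^{-R}\|y\|^2.$$

Substitute $y=Z$ and use (9). Finally, $Pe_i=0$ for every index $i$ that was never drawn. ∎

**Lemma 12.** *There is an implementation of $\mathrm{Estimate}(Y,\beta)$ that does not know $G$. In expectation it reads $O\big(Q\log^4(Q)\log(Q/\beta)\big)$ entries, where $Q=2+h(u)+g(u)$.*

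**Proof.** Write $h=h(u)$ and $g=g(u)$. We maintain a set $J$ of unresolved coordinates, initially $[m]$.

*One trial.* A trial has integer parameters $B\ge2|J|$ and $n\ge1$. Let $R=\lceil\log_2B\rceil$, and define $q\ge1$ by $2^q\le B/|J|<2^{q+1}$.

Read $2^{q+1}$ copies of $Y_J$. Their differences in pairs, divided by $\sqrt2$, are $2^q$ independent copies of $Z\sim\mathcal N(0,G_J)$. For $1\le j\le q$, build $P_j$ from the first $2^j$ of these by Lemma 11. Put $P_0=0$ and $P_{q+1}=I$.

Let $N_j=\lceil B/2^j\rceil$ for $j<q$, and $N_q=2^q$. Using fresh copies $Y^{(j,t)}$, form

$$T=\sum_{j=0}^q\frac1{N_j}\sum_{t=1}^{N_j}(P_{j+1}-P_j)Y_J^{(j,t)}.$$

Given the predictors, $T$ is Gaussian with mean $\theta_J$. Draw $n$ independent replicates of $T$ with the same predictors. If more than $3n/4$ replicates of $T_i$ lie in an interval of length $1$, report the midpoint of that interval as $\hat\theta_i$ and remove $i$ from $J$.

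*Cost of a trial.* One copy at level $j<q$ needs at most $6R\cdot2^j$ entries, so that level costs at most $12RB$ per replicate. Level $q$ costs at most $B$ per replicate, and building the predictors costs at most $2B$. Since $q\le R$, the trial reads at most $15nR^2B$ entries.

*Validity.* If a reported interval misses $\theta_i$, then more than $3n/4$ replicates lie strictly on one side of $\theta_i$. By symmetry and Hoeffding's inequality, this has probability at most $2e^{-n/8}$, whatever the predictors are.

*Progress.* Suppose that

$$B\ge896\,(h\log_2B+g).\tag{10}$$

Let $\rho_j=|J|^{-1}\mathbb E\|(I-P_j)Z\|^2$. By Lemma 11 and (7), $\rho_j\le9h/2^j$ for $0\le j\le q$. Also $\rho_{q+1}=0$.

We need a second bound at level $q$. Conditions (7) and (10) give $2^{q-1}>B/(4|J|)\ge1+d_J$. At most $d_J$ of the eigenvalues $\gamma_j$ exceed $1$, so $\tau_{2^{q-1}-1}\le d_J$. Hence $\rho_q\le4d_J+h/B$.

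Let $\sigma_i^2$ be the variance of $T_i$ given the predictors. Then

$$\frac1{|J|}\sum_{i\in J}\mathbb E\sigma_i^2\le\sum_{j=0}^q\frac{2(\rho_j+\rho_{j+1})}{N_j}\le\frac{27qh}B+\frac{16|J|d_J+h}B\le\frac{28(qh+g)}B\le\frac1{32}.$$

If $i$ stays unresolved, at least $n/4$ replicates differ from $\theta_i$ by more than $1/2$. By the inequalities of Chebyshev and Markov, this has probability at most $16\,\mathbb E\sigma_i^2$. So under (10), a trial at least halves $|J|$ in expectation.

*The routine.* Let $k=\lceil\log_2(8m)\rceil$. In stage $b=1,2,\dots$, run $k$ trials with $B=2^bm$ and $n=\lceil8\log(4mkb^2/\beta)\rceil$. Stop when $J$ is empty. The probability of any wrong report is at most $\sum_b\beta/(2b^2)<\beta$.

Since $m\le g$, condition (10) holds from some stage $b_0$ onwards, where $2^{b_0}m=O(Q\log Q)$. Each such stage ends the routine with probability at least $1-m2^{-k}\ge7/8$. The stages up to $b_0$ cost $O\big(Q\log^4(Q)\log(Q/\beta)\big)$ in total. Stage $b_0+i$ costs $O(2^i(1+i)^3)$ times this bound, and it is reached with probability at most $8^{-i}$. Summing over $i$ completes the proof. ∎

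### B.3 Proof of Theorem 6

**Part (a).** We may assume $\mathbb EN<\infty$. Let $S_s$ be the set of candidates evaluated on seed $s$, and let $\Pi_S$ project onto the span of $\{\phi_x:x\in S\}$. Put $M=\mathbb E\sum_s\Pi_{S_s}$, so that $\operatorname{tr}M\le\mathbb EN$.

For $z\in\mathbb R^K$, consider the mean $\mu'=\mu+d$, where $d_x=\langle\phi_x,z\rangle$. Then $d_S^\top\Sigma_S^{-1}d_S=z^\top\Pi_Sz$ for every $S$, and

$$\mu'_\star-\mu'_x=\Delta_x\big(1+\langle v_x,z\rangle\big).$$

If $\langle v_x,z\rangle<-1$, then $\star$ does not maximise $\mu'$. Apply Lemma 5 to the event that $\star$ is returned. Since different seeds are independent, we obtain

$$\tfrac12z^\top Mz\ \ge\ \kappa:=\operatorname{kl}(1-\delta,\delta)\ \ge\ \log\frac1{2.4\delta}.$$

The last inequality is from Kaufmann et al. (2016). By homogeneity, $z^\top Mz\ge2\kappa\langle v_x,z\rangle^2$ for all $z$ and $x$. Thus $M/(2\kappa)$ is feasible for $h(v)$, and $\mathbb EN\ge2\kappa H$.

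For the second bound, fix any $x$. Change $\mu_x$ alone so that $\star$ is no longer a maximiser. The event that the algorithm returns $\star$ without evaluating $x$ has the same probability in both instances, so this probability is at most $\delta$. Therefore $x$ is evaluated with probability at least $1-2\delta$. Sum over $x$.

**Part (b).** Let $\mathcal X=[K]$, with $\mu_1=0$ and $\mu_x=-1$ for $x\ge2$. Given loadings $a_x\in\mathbb R^r$, define

$$F(x,s)=\mu_x+\langle a_x,\xi_s\rangle+\zeta_{x,s}/\sqrt K,$$

where $\xi_s\sim\mathcal N(0,I_r)$ and $\zeta_{x,s}\sim\mathcal N(0,1)$ are independent. Call the loadings *good* if $\|a_x\|\le2\sqrt r$ for all $x$.

Up to isometry, $v_x$ is the orthogonal sum of $a_1-a_x\in\mathbb R^r$ and a vector $v'_x$ with $\|v'_x\|^2\le2/K$. For good loadings, $M=32rI_r\oplus2\sum_xv'_xv_x'^\top$ is feasible, so $H\le32r^2+4\le36r^2$. Taking $V=\mathbb R^r$ gives $D\le K(r+1)+2\le3Kr$.

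If $r<1000\log K$, take all $a_x=0$ and use the bound $\mathbb EN\ge0.8K$ from part (a). Otherwise, let $n=\lfloor r/(128\log K)\rfloor$, and draw the $a_x$ independently from $\mathcal N(0,I_r)$. They are good with probability at least $1-Ke^{-r/2}\ge0.99$.

Let $\mathbb P$ be the resulting joint law. Let $\mathbb P_x$ be the same law with $\mu_x$ changed to $+1$. We may assume that seeds are numbered in order of first use. For $x\ge2$, let $E_x$ be the event that the algorithm returns $1$ after at most $K^2$ evaluations, of which at most $n$ are of $x$. Correctness holds for every choice of loadings, so $\mathbb P_x(E_x)\le0.1$.

Apply Lemma 3 with $t=\sqrt r/4$ and take a union bound. Except with probability $K^{2n}e^{-r/32}\le e^{-r/64}\le0.01$, every set of at most $n$ vectors among $\xi_1,\dots,\xi_{K^2}$ has Gram matrix at least $(r/4)I$.

Condition on a sequence $\xi$ with this property. The rows $F(x,\cdot)$ are then independent Gaussian families with covariance $\langle\xi_s,\xi_{s'}\rangle+\mathbf 1\{s=s'\}/K$. Under $\mathbb P_x$, the mean of row $x$ is shifted by $2$. Halt the algorithm just before it would exceed either limit in the definition of $E_x$. Lemma 5 bounds the divergence by

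$$\tfrac12\cdot4n\cdot\frac4r\le\frac1{16}.$$

Pinsker's inequality, averaged over $\xi$, gives $\mathbb P(E_x)\le0.1+0.18+0.01<0.3$.

Let $E$ be the event that the algorithm returns $1$ within $(K-1)n/2$ evaluations. On $E$, at least half of the events $E_2,\dots,E_K$ occur. Hence $\mathbb P(E)\le0.6$. The algorithm returns $1$ with probability at least $0.9$. So with probability at least $0.29$, the loadings are good and $N>(K-1)n/2$. Some fixed good loadings therefore give $\mathbb EN\ge0.14(K-1)n=\Omega(Kr/\log K)$. ∎

### B.4 Proof of Theorem 7

**Correctness.** In one attempt, all calls to Estimate succeed with probability at least $1-\delta'$. On this event, step 4 never removes a maximiser, so the attempt cannot return a non-maximiser. A union bound over attempts gives an error probability of at most $\sum_i\delta/(2i^2)<\delta$.

Termination follows from the cost bounds below. If some gaps exceed $1$, the same proof applies with each $\Delta_x$ replaced by $\min\{\Delta_x,1\}$.

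**Parts (a) and (b).** Suppose all calls so far have succeeded. Then every survivor of phase $\ell$ has gap at most $\epsilon_\ell$. Hence the attempt ends by phase $L$, and every candidate entering phase $\ell$ has gap at most $2\epsilon_\ell$.

In phase $\ell$, the covariance of $Y$ is the Gram matrix of the linearly independent vectors

$$u_x=\frac{4(\phi_x-\phi_a)}{\epsilon_\ell}=\frac{4\Delta_a}{\epsilon_\ell}v_a-\frac{4\Delta_x}{\epsilon_\ell}v_x,\qquad x\in A\setminus\{a\}.$$

Both coefficients lie in $[0,8]$. So $u_x/16$ lies in the symmetric convex hull of the family $v$, and $h(u)\le256H$. Adding $v_a$ to each subspace in the definition of $D$ gives $g(u)\le64D$.

Each entry of $Y$ costs at most two evaluations. Apply (8) in case (a) and Lemma 12 in case (b). The expected cost of an attempt, restricted to the event that all its calls succeed, is at most

$$W\log(LQ/\delta'),$$

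where $W=c_1LQ$ in case (a), $W=c_1LQ\log^4Q$ in case (b), and $c_1$ is universal.

By Markov's inequality, attempt $i$ finishes with probability at least $1-\delta'-1/8\ge3/4$ whenever

$$2^i\ge8W\log(2i^2LQ/\delta).$$

Since $W$ is bounded by a polynomial in $LQ$, this holds for all $i\ge i_0$, where $2^{i_0}=O\big(W\log(LQ/\delta)\big)$. Therefore

$$\mathbb EN\le\sum_{i\le i_0}2^i+\sum_{j\ge1}4^{-j}2^{i_0+j}\le3\cdot2^{i_0}.$$

**Part (c).** We explore and then verify, following Karnin (2016). First let $\Sigma$ be known. Fix $\eta\in(0,1/2)$, and put $\Lambda=\log(6/\delta)$ and $n=\lceil\sqrt\Lambda\rceil$.

1. Evaluate all candidates on $n$ seeds. Let $\hat x$ be the empirical leader and let $\hat\Delta_x$ be the empirical gaps. Compute $\hat H$ from these and $\Sigma$. If $\hat H>n$, go to step 3.
2. On fresh seeds, use (8) to estimate each $(\mu_{\hat x}-\mu_x)/\hat\Delta_x$, for $x\ne\hat x$, with variance at most $(1-\eta)^2/(2\Lambda)$. If every estimate exceeds $1-\eta$, return $\hat x$.
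3. Run DARS on fresh seeds with confidence parameter $\delta/2$.

If $\hat x$ is not a maximiser, one of the quantities in step 2 is negative. Its estimate exceeds $1-\eta$ with probability at most $e^{-\Lambda}=\delta/6$. The procedure is therefore $\delta$-correct.

Now fix the instance and let $\delta\to0$. In the rest of the proof, hidden constants may depend on the instance and on $\eta$. Let $\mathcal G$ be the event that $\hat x=\star$ and $|\hat\Delta_x/\Delta_x-1|\le\eta$ for all $x\ne\star$. Its complement has probability $e^{-\Omega(n)}$.

On $\mathcal G$ we have $\hat H\le H/(1-\eta)^2$, so step 2 is run once $\delta$ is small. At two evaluations per entry, it costs at most

$$\frac{4(1+3\eta)}{(1-\eta)^4}\,H\Lambda+O(1).$$

On $\mathcal G$, every estimated quantity is at least $1/(1+\eta)>1-\eta$. Step 2 therefore returns $\star$ with probability tending to one.

All other contributions to $\mathbb EN$ are $o(\Lambda)$. Step 1 costs $Kn$. Outside $\mathcal G$, step 2 costs $O(n\Lambda)$. Step 3 has expected cost $O(\Lambda)$ and is reached with probability $o(1)$. Taking $\eta$ small proves the first claim.

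If $\Sigma$ is unknown, first evaluate all candidates on $2t$ seeds, where $t=\lceil9(\sqrt K+\sqrt{2\Lambda})^2\rceil$. Scaled differences in pairs give $t$ draws from $\mathcal N(0,\Sigma)$. Let $\tilde\Sigma$ be $9/4$ times their empirical second-moment matrix. By Lemma 3,

$$\Sigma\preceq\tilde\Sigma\preceq4\Sigma$$

except with probability $2e^{-\Lambda}=\delta/3$.

Run the three steps with $\tilde\Sigma$ in place of $\Sigma$, using the version of DARS from part (b) in step 3. The estimates (1) remain unbiased and Gaussian. When $\Sigma\preceq\tilde\Sigma$, their true variances are at most their nominal ones. The total error probability is thus at most $\delta/3+\delta/6+\delta/2=\delta$.

Add the displayed event to $\mathcal G$. By (3), the bound on $\hat H$ grows by a factor of at most $4$. The initial sample costs $(36+o(1))K\Lambda$ evaluations. The same argument now gives a limit of at most $17H+36K$ for small $\eta$. ∎

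### B.5 Proof of Theorem 8

For the lower bound, write $\mu=\Sigma^{1/2}z$ and give $z$ the prior $\mathcal N(0,\rho^{-1}I)$. After any adaptive run, the posterior of $z$ is Gaussian with precision $M+\rho I$, where $M=\sum_s\Pi_{S_s}$ and $\operatorname{tr}M\le B$. By (6), the Bayes risk is

$$\mathbb E\operatorname{tr}\big(\Sigma(M+\rho I)^{-1}\big)\ge\frac{(\operatorname{tr}\Sigma^{1/2})^2}{B+\rho K}.$$

Let $\rho\to0$.

For the upper bound, apply Lemma 10 with $a_x=b\phi_x$, so that $C^{1/2}=b\Sigma^{1/2}$. The estimate (1) has risk

$$\sum_x\phi_x^\top M^{-1}\phi_x\le\frac{\operatorname{tr}\Sigma^{1/2}}b.$$

It uses at most $(1+3\eta)\,b\operatorname{tr}\Sigma^{1/2}+K\lceil\eta^{-1}\log(3K/\eta)\rceil$ evaluations. For large $B$, choose $b$ so that this quantity equals $B$. Let $B\to\infty$, and then $\eta\to0$. ∎
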